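# NONNEGATIVE SCORES FOR WHICH L-STATISTICS CONVERGE WHENEVER THE LIMIT EXISTS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $U_{n:i}$ be the order statistics of an iid uniform sample, let $J\ge 0$ be summable over $(0,1)$, and let $c_{ni}$ be the mean of $J$ over $((i-1)/n,i/n]$. We find all $J$ such that $n^{-1}\sum_i c_{ni}g(U_{n:i})\to\int Jg\,d\lambda$ for every Borel function $g$ with $Jg$ summable. No regularity of $J$ is assumed. For convergence in mean the answer is Muckenhoupt's class $A_1$. For convergence in probability and almost surely we obtain two other classes. They are defined by comparing $J(t)$ with, respectively, the average and the largest of the weights that an observation at $t$ is likely to receive. The almost sure class neither contains $A_1$ nor is contained in it.

**Key words:** $L$-statistics, laws of large numbers, Muckenhoupt weights, Kantorovich polynomials, concomitants.

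**AMS (MOS) subject classifications:** 60F15, 62G30, 42B25.

## 1. Introduction

The study of the strong law of large numbers (SLLN) for the $L$-statistic

$$L_n(J,g)=\frac1n\sum_{i=1}^n c_{ni}(J)\,g(U_{n:i}),\qquad c_{ni}(J)=n\int_{(i-1)/n}^{i/n}J\,d\lambda,\tag{1.1}$$

and for its variants goes back to Wellner [14], Helmers [6] and Sen [13]. The intended limit is $\int_0^1Jg\,d\lambda$. Three later results are closest to our subject. Van Zwet [16] proved the SLLN for $J\in\mathbb L_p$ and $g\in\mathbb L_q$ with conjugate exponents; for extensions to ergodic data see [1], [2] and [5]. Mason [8] took the weights $(i/n)^{p-1}$ and a nonincreasing $g\ge0$, and showed that the SLLN holds exactly when $t^{p-1}g$ and $g^{1/p}$ are both summable. Norvaiša [11, Theorem 5.2] studied (1.1) through convergence in $\mathbb L_1(|J|\lambda)$. He obtained the SLLN and the weak law (WLLN) for Borel $g$, provided that the two extreme terms are negligible and certain local suprema of $|g|$ belong to that space.

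These theorems ask more of $g$ than the existence of the limit. For $J\equiv1$ nothing more is needed, by the laws of Khinchin and Kolmogorov. This suggests a question that we have not found in the literature.

*For which scores $J$ does the law of large numbers hold for every $g$ in $\mathbb L_1(|J|\lambda)$?*

We answer it for all nonnegative summable scores and iid samples. An observation at $t$ is weighted according to its rank, so it may receive a weight much larger than $J(t)$, and a nonmonotone $g$ can be concentrated where this happens. For the WLLN, it turns out that only the average of the likely weights matters. For the SLLN their maximum matters, because the relative rank wanders as the sample grows and meets every nearby weight with probability bounded away from zero. In both cases $J$ may be small on sets that the sample is unlikely to hit. These two effects separate the answers from the class $A_1$ of Muckenhoupt [10].

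Several tools come from analysis. The mean weight received at $t$ is a Kantorovich polynomial of $J$. Such polynomials are dominated by the Hardy–Littlewood maximal function (see Lorentz [7]), and the sufficiency of $A_1$ for convergence in mean is essentially this classical fact. Averages of a weight over windows that shrink near the endpoints are used in approximation theory by Mastroianni and Totik [9]. Our necessity proofs start from a form of Banach's continuity principle (see [4]).

## 2. Results

Let $U_1,U_2,\dots$ be iid uniform on $T=(0,1)$, and let $\mathbb G_n^{-1}$ be the empirical quantile function of the first $n$ of them. Other distributions $F$ are covered by taking $g=h\circ F^{-1}$. We write both $\lambda(A)$ and $|A|$ for Lebesgue measure. **Throughout, $J$ is Borel, $J\ge0$ and $0<\int_TJ\,d\lambda<\infty$.** By $\mathbb L_p(J)$ we mean the real-valued Borel functions $g$ with $\int|g|^pJ\,d\lambda<\infty$.

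Let $\langle J\rangle_Q$ be the mean of $J$ over an interval $Q$. The *cells* are $I_{ni}=((i-1)/n,i/n]\cap T$, and $I_n(t)$ is the cell containing $t$. Put $c_{ni}=c_{ni}(J)$ and $J_n(t)=\langle J\rangle_{I_n(t)}$. Define a metric and the *windows* by

$$\rho(s,t)=\tfrac2\pi\left|\arcsin\sqrt s-\arcsin\sqrt t\right|,\qquad Q_n(t)=\{s\in T:\rho(s,t)\le n^{-1/2}\}.$$

The window has length of order $\sqrt{t(1-t)/n}+1/n$, which is the spread of the relative rank of an observation at $t$. Set

$$\bar J_n(t)=\langle J\rangle_{Q_n(t)},\qquad \hat J_n(t)=\max\{c_{ni}:I_{ni}\cap Q_n(t)\neq\emptyset\}.$$

Our three conditions are

$$\lim_{M\to\infty}\ \sup_{n\ge1}\ n\,\lambda\{\bar J_n>MJ\}=0,\tag{W}$$

$$\sum_{n\ge1}\lambda\{\hat J_n>MJ\}<\infty\quad\text{for some }M<\infty,\tag{S}$$

$$\langle J\rangle_Q\le M\operatorname*{ess\,inf}_QJ\quad\text{for some }M<\infty\text{ and all intervals }Q\subset T.\tag{$A_1$}$$

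**Theorem 2.1:** *The relation $L_n(J,g)\to\int_TJg\,d\lambda$ holds for every $g\in\mathbb L_1(J)$*

(1) *in probability if and only if* (W) *holds;*

(2) *almost surely if and only if* (S) *holds;*

(3) *in mean if and only if $(A_1)$ holds.*

*If* (W) *fails, then $L_n(J,g)$ is not bounded in probability for some nonnegative $g\in\mathbb L_1(J)$. If* (S) *fails, then $\limsup_nL_n(J,g)=\infty$ a.s. for some such $g$.*

The table lists the parameter values for which each law holds on all of $\mathbb L_1(J)$.

| $J(t)$ | in probability | almost surely | in mean |
|---|---|---|---|
| $t^a$, $a>-1$ | all $a$ | $a\le0$ | $a\le0$ |
| $\lvert t-\frac12\rvert^a$, $a>-1$ | $a\le0$ | $a=0$ | $a\le0$ |
| $\log^b(1/\lvert t-\frac12\rvert)$, $b\in\mathbb R$ | all $b$ | all $b$ | $b\ge0$ |
| $t^{(\log\log(1/t))^{-b}}$ near $0$, then constant, $b>0$ | all $b$ | $b\ge1$ | none |
| $1/(t\log^2(e/t))$ | fails | fails | fails |

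The first row shows that, for $p\le1$ and $J=t^{p-1}$, the existence of the limit gives the SLLN without the monotonicity assumed in [8]. For $p>1$ it still gives the WLLN. The second and third rows show that (S) and $(A_1)$ are incomparable.

The same conditions describe convergence in the spaces used in [11].

**Corollary 2.2:** *Let $0<p<\infty$. Then $g\circ\mathbb G_n^{-1}\to g$ in $\mathbb L_p(J)$ for every $g\in\mathbb L_p(J)$, in probability or almost surely, if and only if* (W) *or* (S) *holds, respectively.*

**Remark:** The sufficiency parts of Theorem 2.1 extend to signed scores dominated by $J$ and to concomitants of order statistics (Theorem 5.1). We do not claim that the conditions on $|J|$ are necessary for a single signed score.

Sections 3 and 4 collect the facts about ranks and about scores that we need. Sufficiency is proved in Section 5 and necessity in Section 6. The table is verified in Section 7.

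## 3. Windows and Ranks

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In this section they are absolute unless a subscript says otherwise. Later they may also depend on $J$.

Put $\sigma(t)=\sqrt{t(1-t)}$. If $t=\sin^2(\pi x/2)$, then $\rho$ is distance in the variable $x$, and $dt/dx=\pi\sigma(t)\asymp\min(x,1-x)$. It follows that

$$\rho(s,t)^2\le|s-t|,\qquad|\sigma(s)-\sigma(t)|\le2\rho(s,t),\qquad|Q|\asymp r(\sigma(t)+r),\tag{3.1}$$

where $Q$ is any interval of $\rho$-diameter $r$ and $t\in Q$. In particular $I_n(t)\subset Q_n(t)$. Writing $Q_n^l(t)=\{s\in T:\rho(s,t)\le ln^{-1/2}\}$ for $l\ge1$, we have

$$|Q_n(t)|\asymp\sigma(t)/\sqrt n+1/n,\qquad|Q_n^l(t)|\le Cl^2|Q_n(t)|.\tag{3.2}$$

Call $n=\lfloor r^{-2}\rfloor$ the *level* of an interval $Q$ of $\rho$-diameter $r$. For this $n$ and every $t\in Q$,

$$Q\subset Q_n(t),\qquad|Q_n(t)|\le C|Q|,\qquad n|Q|\ge\tfrac12,\qquad\langle J\rangle_Q\le C\bar J_n(t).\tag{3.3}$$

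Let $R_{nj}$ be the rank of $U_j$ among $U_1,\dots,U_n$, and let $W_{nj}=c_{n,R_{nj}}$ be the weight it receives. Then

$$L_n(J,g)=\frac1n\sum_{j\le n}W_{nj}\,g(U_j).$$

Given $U_j=t$, the variable $R_{nj}-1$ is binomial $(n-1,t)$. Hence

$$E(W_{nj}\mid U_j=t)=\int_Tk_n(t,s)J(s)\,ds=:K_nJ(t),$$

where $k_n(t,s)=n\binom{n-1}{i-1}t^{i-1}(1-t)^{n-i}$ for $s\in I_{ni}$. Note that $k_n(t,\cdot)$ is a probability density.

**Lemma 3.1:** *For all $n,s,t$,*

$$k_n(t,s)\le C|Q_n(t)|^{-1}\exp(-cn\rho(s,t)^2).$$

*If $s\in Q_n(t)$ and $n\sigma^2(t)\ge a>0$, then $k_n(t,s)\ge c_a|Q_n(t)|^{-1}$.*

**Proof:** The case $n=1$ is trivial. Otherwise let $s\in I_{ni}$ and $u=(i-1)/(n-1)$. The point $u$ lies in the closure of $I_{ni}$, so $\rho(s,u)\le n^{-1/2}$. By Stirling's formula,

$$k_n(t,s)\asymp\frac{e^{-(n-1)\mathcal K(u,t)}}{\sigma(u)/\sqrt n+1/n},$$

where $\mathcal K(u,t)$ is the Kullback–Leibler divergence of the Bernoulli law with mean $u$ from that with mean $t$. By (3.1) and (3.2), the denominator agrees with $|Q_n(t)|$ up to a factor $C(1+\sqrt n\rho(u,t))$. The usual Hellinger and $\chi^2$ bounds read

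$$c\rho(u,t)^2\le\mathcal K(u,t)\le(u-t)^2/\sigma^2(t).$$

The left inequality gives the first assertion. If $s\in Q_n(t)$, then $|u-t|\le C|Q_n(t)|$, so the right inequality gives $n\mathcal K(u,t)\le C(1+1/a)$. $\square$

**Lemma 3.2:** *Let $B_l$ be the partial sums of iid Bernoulli variables with mean $t$. Put $D=\max_{l\le2N}|B_l-lt|$ and $\nu=N\sigma^2(t)$. For each $\gamma>0$,*

$$E\big[D^\gamma\,\mathbb 1\{D>\max(1,\nu^{3/4})\}\big]\le C_\gamma\min(\nu,1/\nu).$$

**Proof:** Take $q=3\gamma+4$. The inequalities of Doob and Rosenthal [12] give $ED^q\le C_q(\nu+\nu^{q/2})$. The left side is at most $\max(1,\nu^{3/4})^{\gamma-q}ED^q$, and $\frac34(\gamma-q)+\frac q2=-1$. $\square$

## 4. Score Functions

Each of our conditions forces some regularity on $J$. We use the following form of the $A_\infty$ condition (cf. [3]): for every $\beta>0$ there is $\delta>0$ such that

$$\lambda\{t\in Q:J(t)<\delta\langle J\rangle_Q\}\le\beta|Q|\quad\text{for all intervals }Q\subset T.\tag{$A_\infty$}$$

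Taking $Q=T$ shows that $(A_\infty)$ implies $J>0$ a.e. Taking $\beta=1/4$ shows that $\int_{Q'}J\ge\frac\delta4\int_QJ$ whenever $Q'\subset Q$ and $|Q'|\ge|Q|/2$. By iteration there is $\gamma>0$ such that, for all intervals $Q'\subset Q$,

$$\int_QJ\,d\lambda\le C\big(|Q|/|Q'|\big)^\gamma\int_{Q'}J\,d\lambda.\tag{4.1}$$

Thus intersecting intervals of comparable lengths have comparable means. In particular,

$$J_m\asymp J_n\ \text{ if }n/8\le m\le8n,\qquad c_{ni}\le C(1+|i-i'|)^\gamma c_{ni'}.\tag{4.2}$$

We shall twice use an elementary observation. If $0<|Z|<1$, then there are arbitrarily short intervals $Q\subset T$ with $|Q\cap Z|=|Q|/2$. To find one, slide a short interval from a density point of $Z$ to a density point of its complement. We say that such intervals *halve* $Z$.

**Lemma 4.1:** *Condition $(A_1)$ holds if and only if, for some $M$, we have $\bar J_n\le MJ$ a.e. for all $n$. Each of $(A_1)$ and* (S) *implies* (W), *and* (W) *implies $(A_\infty)$.*

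**Proof:** Apply $(A_1)$ to intervals with rational endpoints and approximate. This gives $\langle J\rangle_Q\le MJ(t)$ for a.e. $t$ and all intervals $Q\ni t$, hence $\bar J_n\le MJ$ a.e. The converse follows from (3.3). It is now clear that $(A_1)$ implies (W).

Assume (W), and let $\varepsilon(M)$ denote the supremum appearing in it. If $Q$ has level $n$, then by (3.3),

$$\lambda\{t\in Q:CMJ(t)<\langle J\rangle_Q\}\le\lambda\{\bar J_n>MJ\}\le2\varepsilon(M)|Q|.$$

This is $(A_\infty)$.

Assume (S). The cells meeting $Q_m(t)$ have total length at most $3|Q_m(t)|$, so $\bar J_m\le3\hat J_m$. By (3.2) and the nesting of the windows, $\bar J_n\le C\hat J_m$ for $n/2\le m\le n$. Therefore

$$n\,\lambda\{\bar J_n>CMJ\}\le2\sum_{m\ge n/2}\lambda\{\hat J_m>MJ\}\to0.\tag{4.3}$$

Suppose $Z=\{J=0\}$ has positive measure. The intervals that halve $Z$ have arbitrarily large levels $n$, and at these levels the left side of (4.3) is at least $1/4$ by (3.3). This is impossible, so $J>0$ a.e. Hence $\lambda\{\bar J_n>M'J\}\to0$ as $M'\to\infty$ for each fixed $n$. Together with (4.3) this gives (W). $\square$

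**Lemma 4.2:** *Under $(A_\infty)$ there is $c_0>0$ such that, for all $n$, $j\le n$ and $t$,*

$$Pr\{W_{nj}\ge c_0\bar J_n(t)\mid U_j=t\}\ge\tfrac14,\qquad K_nJ(t)\asymp\bar J_n(t).$$

**Proof:** Lemma 3.1, (3.2) and (4.1) give

$$K_nJ(t)\le C\bar J_n(t)\sum_{l\ge1}l^{2\gamma}e^{-c(l-1)^2}\le C\bar J_n(t).$$

The reverse bound will follow from the first assertion.

By Lemma 3.1 there is an absolute $l$ such that $Q=Q_n^l(t)$ carries at least $3/4$ of the mass of $k_n(t,\cdot)$. Put $F=\{s\in Q:J(s)\ge\delta\langle J\rangle_Q\}$. Since $k_n(t,\cdot)\le C/|Q|$, condition $(A_\infty)$ lets us fix $\delta$ so that $Q\setminus F$ carries mass at most $1/4$.

The variable $V=n|F\cap I_{n,R_{nj}}|$ lies in $[0,1]$ and has conditional mean $\int_Fk_n(t,s)\,ds\ge1/2$. So $V\ge1/4$ with conditional probability at least $1/4$. On this event $W_{nj}\ge\delta\langle J\rangle_Q/4\ge c_0\bar J_n(t)$. $\square$

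Condition (S) separates into a bound on the oscillation of the weights and a bound on the sets where $J$ is small.

**Lemma 4.3:** *Condition* (S) *is equivalent to the pair of conditions*

$$J_n(s)\le CJ_n(t)\quad\text{for all }n\text{ and all }s,t\text{ with }\rho(s,t)\le n^{-1/2},\tag{S1}$$

$$\sum_n\lambda\{J_n>MJ\}<\infty\quad\text{for some }M.\tag{S2}$$

**Proof:** We have $J_n\le\hat J_n$, and (S1) says that $\hat J_n\le CJ_n$. So it remains only to derive (S1) from (S). By Lemma 4.1 we may use (4.2).

For all large $n$, (S) provides $m\in[n/8,n/4]$ with $\lambda\{\hat J_m>MJ\}\le1/(2n)$. Let $\rho(s,t)\le n^{-1/2}$. For every $u\in I_n(t)$ we have $s\in Q_m(u)$, and therefore

$$J_n(s)\le CJ_m(s)\le C\hat J_m(u).$$

On at least half of $I_n(t)$ the right side is at most $CMJ(u)$. Averaging over that cell gives $J_n(s)\le2CMJ_n(t)$. The finitely many remaining $n$ only affect the constant, since all $c_{ni}$ are positive. $\square$

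Under $(A_\infty)$, (4.2) shows that (S2) is equivalent to

$$\sum_k2^k\lambda\{J_{2^k}>MJ\}<\infty\quad\text{for some }M.\tag{4.4}$$

Condition (S1) controls deviations of the rank by about one standard deviation, while larger deviations occur infinitely often. The key to the SLLN is that (S1) improves itself, because a window at one level has the size of a cell at a much lower level.

**Lemma 4.4:** *Assume $(A_\infty)$ and* (S1). *Then $\bar J_n\asymp J_n$, and*

$$J_n(s)\le CJ_n(t)\quad\text{whenever}\quad n|s-t|\le2+(n\sigma^2(t))^{3/4}.$$

**Proof:** Consider the union of the cells meeting $Q_n(t)$. The mean of $J$ over it is comparable to $J_n(t)$ by (S1), and to $\bar J_n(t)$ by (4.1). This proves the first claim.

Write $\sigma=\sigma(t)$ and $\nu=n\sigma^2$. If $\nu\le6^4$, the second claim follows from (4.2). If $\nu>6^4$, then

$$|s-t|\le3\sigma^2\nu^{-1/4}\le\sigma^2/2.$$

Hence $\sigma^2(u)\in[\sigma^2/2,3\sigma^2/2]$ for $u$ between $s$ and $t$, and so $\rho(s,t)\le2\sigma\nu^{-1/4}$.

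Put $m=\lfloor\sqrt n/(4\sigma)\rfloor\ge1$. Then $\rho(s,t)\le m^{-1/2}$, and $|Q_n(s)|\asymp|Q_n(t)|\asymp1/m$ by (3.2). Using the first claim, (4.1), and (S1) at level $m$, we obtain

$$J_n(s)\asymp\bar J_n(s)\asymp J_m(s)\asymp J_m(t)\asymp\bar J_n(t)\asymp J_n(t).\qquad\square$$

## 5. Sufficient Conditions

We prove sufficiency for linear functions of concomitants (cf. [15]). Let $(U_j,Y_j)$ be iid copies of $(U,Y)$, where $U$ is uniform and $Y$ is real, with arbitrary dependence between them. For a summable score $H$, put

$$\Lambda_n(H,Y)=\frac1n\sum_{j\le n}c_{n,R_{nj}}(H)\,Y_j.$$

The choice $Y=g(U)$ gives $L_n(H,g)$.

**Theorem 5.1:** *Let $H$ be a measurable function with $|H|\le J$, and let $E|Y|J(U)<\infty$. Then $\Lambda_n(H,Y)\to E\,YH(U)$ in probability under* (W), *almost surely under* (S), *and in mean under $(A_1)$.*

**Proof:** Suppose first that $|Y|\le K$. If $H$ is continuous on $[0,1]$, the Glivenko–Cantelli theorem gives $\max_j|c_{n,R_{nj}}(H)-H(U_j)|\to0$ a.s., and Kolmogorov's law applies. Since $|\Lambda_n(H,Y)|\le K\int|H|\,d\lambda$, approximation extends the conclusion to every summable $H$, both almost surely and in mean.

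For general $Y$ we have $|\Lambda_n(H,Y)|\le\Lambda_n(J,|Y|)$. Write $\|Y\|=E|Y|J(U)$. We shall prove the following bounds, with constants independent of $Y$:

$$Pr\{\Lambda_n(J,|Y|)>\varepsilon\}\le n\lambda\{\bar J_n>MJ\}+CM\|Y\|/\varepsilon\quad\text{for all }M,\varepsilon>0,\text{ under (W)},\tag{5.1}$$

$$E\Lambda_n(J,|Y|)\le C\|Y\|\quad\text{under }(A_1),\tag{5.2}$$

$$\limsup_n\Lambda_n(J,|Y|)\le C\|Y\|\ \text{ a.s.}\quad\text{under (S)}.\tag{5.3}$$

Applied to $Y\mathbb 1\{|Y|>K\}$, whose norm tends to $0$ as $K\to\infty$, they yield the theorem. In (5.1) one chooses $M$ first and then $K$.

Given $U_j$, the variables $Y_j$ and $W_{nj}$ are independent. So for each Borel set $A$, Lemmas 4.1 and 4.2 give

$$E\,W_{nj}|Y_j|\mathbb 1_A(U_j)\le C\,E\,\bar J_n(U)|Y|\mathbb 1_A(U).$$

Taking $A=T$ proves (5.2). For (5.1), take $A=\{\bar J_n\le MJ\}$. The sample meets $T\setminus A$ with probability at most $n|T\setminus A|$, and Markov's inequality handles the rest.

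Now assume (S). Fix $N=2^k$ and $j<2N$, and condition on $U_j=t$. Let $B_l$ count those among the first $l$ terms of $(U_i)_{i\ne j}$ that are smaller than $t$. Then $R_{nj}=1+B_{n-1}$ for $n\ge j$. With $D$ and $\nu$ as in Lemma 3.2, and $\gamma$ as in (4.2), set

$$\xi_{kj}=D^\gamma\,\mathbb 1\{D>\max(1,\nu^{3/4})\}.$$

Let $\max(N,j)\le n<2N$. The midpoint $s$ of $I_{n,R_{nj}}$ satisfies $n|s-t|\le D+1/2$. We use Lemma 4.4 if $D\le\max(1,\nu^{3/4})$, and (4.2) otherwise. In both cases

$$W_{nj}\le CJ_N(U_j)(1+\xi_{kj}).\tag{5.4}$$

By (4.4) and the Borel–Cantelli lemma, almost surely $J_{2^k}(U_j)\le MJ(U_j)$ for all large $k$ and all $j<2^{k+1}$. For such $k$ and $2^k\le n<2^{k+1}$, (5.4) gives

$$\Lambda_n(J,|Y|)\le\frac Cn\sum_{j\le n}J(U_j)|Y_j|+C\,\Xi_k,\qquad\Xi_k=2^{-k}\sum_{j<2^{k+1}}J(U_j)|Y_j|\,\xi_{kj}.$$

Lemma 3.2 and conditional independence yield

$$\sum_kE\,\Xi_k\le C\,E\Big[J(U)|Y|\sum_k\min\Big(2^k\sigma^2(U),\frac1{2^k\sigma^2(U)}\Big)\Big]\le C\|Y\|,$$

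because the inner sum never exceeds $4$. Hence $\Xi_k\to0$ a.s., and Kolmogorov's law gives (5.3). $\square$

## 6. Necessary Conditions

Let $\mathbb L_1^+(J)$ be the nonnegative members of $\mathbb L_1(J)$. Call $J$ *weakly admissible* if the sequence $L_n(J,g)$ is bounded in probability for every $g\in\mathbb L_1^+(J)$. Call it *strongly admissible* if each such sequence is a.s. bounded.

**Lemma 6.1:** *Let $g_m\in\mathbb L_1^+(J)$, with $\int Jg_m\,d\lambda\to0$ and $g_m\to0$ in measure, and let $\varepsilon>0$. If $J$ is weakly admissible, then $\sup_nPr\{L_n(J,g_m)\ge\varepsilon\}\to0$. If $J$ is strongly admissible, then $Pr\{\sup_nL_n(J,g_m)\ge\varepsilon\}\to0$.*

**Proof:** If not, pass to a subsequence along which the quantity in question stays bounded away from zero, $\int Jg_m\,d\lambda\le4^{-m}$, and $\lambda\{g_m>4^{-m}\}\le2^{-m}$. The function $g=\sum_m2^mg_m$ is finite a.e., and after a change on a null set it belongs to $\mathbb L_1^+(J)$. Almost surely $L_n(J,g)\ge2^mL_n(J,g_m)$ for all $m$ and $n$. This contradicts admissibility. $\square$

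**Lemma 6.2:** *A weakly admissible score satisfies $(A_\infty)$.*

**Proof:** Fix $\beta\in(0,1)$. Let $Q$ be an interval of level $n$ with $\int_QJ>0$, let $A\subset Q$ be Borel with $|A|\ge\beta|Q|$, and put $g=\mathbb 1_A/\int_QJ$. We claim that

$$Pr\{L_n(J,g)\ge c_\beta\}\ge c_\beta.\tag{6.1}$$

The variable $X=L_n(J\mathbb 1_Q,g)$ satisfies $0\le X\le\min(1,L_n(J,g))$. Remove from $A$ the points within $\beta|Q|/4$ of $0$ or $1$. The remaining set $A'$ has measure at least $\beta|Q|/2$, and $n\sigma^2\ge\beta/16$ on it by (3.3). By Lemma 3.1 and (3.3), $k_n\ge c_\beta/|Q|$ on $A'\times Q$. Thus $EX$ is bounded below by a positive constant depending only on $\beta$, and (6.1) follows.

Suppose $Z=\{J=0\}$ has positive measure. Take intervals $Q$ that halve $Z$ and have lengths tending to zero, and let $A=Q\cap Z$. The corresponding functions $g$ tend to zero in measure and have $\int Jg\,d\lambda=0$. So (6.1) contradicts Lemma 6.1.

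Hence $J>0$ a.e., and $\int Jg_m\,d\lambda\to0$ now implies $g_m\to0$ in measure. If $(A_\infty)$ fails for some $\beta$, then for every $m$ there is an interval $Q$ for which $A=\{t\in Q:J(t)<\langle J\rangle_Q/m\}$ has measure exceeding $\beta|Q|$. Here $\int Jg\,d\lambda\le1/m$, and again (6.1) contradicts Lemma 6.1. $\square$

We need one more observation. Let $0\le S\le S'$, where $S'$ is a sum of independent indicators with $ES'\le1$. Then $ES^2\le2$, and the Cauchy–Schwarz inequality gives

$$Pr\{S>0\}\ge(ES)^2/2.\tag{6.2}$$

**Theorem 6.3:** (1) *A weakly admissible score satisfies* (W).

(2) *A strongly admissible score satisfies* (S).

(3) *If $\limsup_nEL_n(J,g)<\infty$ for every $g\in\mathbb L_1^+(J)$, then $(A_1)$ holds.*

**Proof:** In all three cases $J$ is weakly admissible, so $(A_\infty)$ holds and $J>0$ a.e. In particular, convergence in measure need not be checked when we apply Lemma 6.1.

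(1) Suppose (W) fails. Then there is $\eta\in(0,1]$ such that for every $m$ we can find $n$ and a Borel set $A\subset\{\bar J_n>mJ\}$ with $n|A|=\eta$. Put $g_m=n\mathbb 1_A/\bar J_n$, so that $\int Jg_m\,d\lambda\le1/m$.

Let $S$ count the $j\le n$ with $U_j\in A$ and $W_{nj}\ge c_0\bar J_n(U_j)$. Lemma 4.2 gives $ES\ge\eta/4$, and (6.2) applies with $S'=\sum_{j\le n}\mathbb 1_A(U_j)$. If $S>0$, then $L_n(J,g_m)\ge c_0$. This happens with probability at least $\eta^2/32$, contrary to Lemma 6.1.

(2) We verify the two conditions of Lemma 4.3.

*Condition* (S1). If it fails, then for every $m$ there are $n,s,t$ with $\rho(s,t)\le n^{-1/2}$ and $J_n(s)>mJ_n(t)$. Put $\nu=n\sigma^2(t)$. By (4.2), $n|s-t|\to\infty$ as $m\to\infty$. By (3.2), $n|s-t|\le C(1+\sqrt\nu)$. Hence $\nu\to\infty$. Let

$$g_m=n\mathbb 1_{I_n(t)}/J_n(s),\qquad\text{so that}\qquad\int Jg_m\,d\lambda<1/m.$$

Fix $j\le n$ and condition on $U_j=u\in I_n(t)$. For $n\le l\le2n$, put $Z_l=ls-(R_{lj}-1)$. This is a random walk with steps $s$ and $s-1$. The variables $Z_n$ and $Z_{2n}-Z_n$ are independent, and each is a constant minus a binomial variable. Uniformly in $u$, their means are $O(\sqrt\nu)$ and their variances are asymptotic to $\nu$. By the Berry–Esseen theorem there is $p_0>0$ such that, for large $m$ and all such $u$,

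$$Pr\{Z_n<0<Z_{2n}\}\ge Pr\{-\sqrt\nu<Z_n<0\}\,Pr\{Z_{2n}-Z_n>\sqrt\nu\}\ge p_0.$$

On this event, let $l>n$ be the first time at which $Z_l>0$. Then $0<Z_l<1$, which means that $s\in I_{l,R_{lj}}$. Thus $W_{lj}=J_l(s)\ge cJ_n(s)$ by (4.2), and so $L_l(J,g_m)\ge c/2$.

Let $S$ count the $j\le n$ for which $U_j\in I_n(t)$ and this crossing occurs. Then $ES\ge p_0$, and $S$ is at most the number of the first $n$ observations lying in $I_n(t)$. By (6.2),

$$Pr\{\sup_lL_l(J,g_m)\ge c/2\}\ge p_0^2/2.$$

This contradicts Lemma 6.1, and (S1) is proved.

*Condition* (S2). If it fails, the series in (4.4) diverges for every $M$. For each $m$, choose Borel sets $A_k\subset\{J_{2^k}>mJ\}$, $k\ge1$, all but finitely many of them empty, with $\sum_k2^k|A_k|=1$. Put

$$g_m=\sum_k2^k\mathbb 1_{A_k}/J_{2^k},\qquad\text{so that}\qquad\int Jg_m\,d\lambda\le1/m.$$

Let $S'$ count the pairs $(k,j)$ with $2^{k-1}<j\le2^k$ and $U_j\in A_k$. It is a sum of independent indicators with mean $1/2$. Let $S$ count those pairs for which also $W_{2^k,j}\ge c_0\bar J_{2^k}(U_j)$. Then $ES\ge1/8$ by Lemma 4.2.

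Since (S1) holds, Lemma 4.4 gives $\bar J_n\asymp J_n$. So $S>0$ implies $\sup_nL_n(J,g_m)\ge c$. Now (6.2) contradicts Lemma 6.1.

(3) Put $a_n=\operatorname{ess\,sup}\bar J_n/J$. By (4.1), $a_n\le Ca_{n+1}$. If $(A_1)$ fails, this and Lemma 4.1 give $\limsup_na_n=\infty$. Choose $n_m\uparrow\infty$ and Borel sets $A_m\subset\{\bar J_{n_m}>4^mJ\}$ of positive measure. The function

$$g=\sum_{m\ge1}2^{-m}\,\mathbb 1_{A_m}\Big/\int_{A_m}J\,d\lambda$$

agrees a.e. with a member of $\mathbb L_1^+(J)$. By Lemma 4.2, $EL_{n_m}(J,g)=\int gK_{n_m}J\,d\lambda\ge c2^m$, a contradiction. $\square$

**Proof of Theorem 2.1:** Combine Theorems 5.1 and 6.3. For the last assertion, note that the event $\{\limsup_nL_n(J,g)=\infty\}$ has probability $0$ or $1$ by the Hewitt–Savage law. $\square$

**Proof of Corollary 2.2:** Convergence in $\mathbb L_p(J)$ implies that $L_n(J,|g|^p)=\int|g\circ\mathbb G_n^{-1}|^pJ\,d\lambda$ converges to a finite limit. So necessity follows from Theorem 6.3.

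For sufficiency we use Lemma 2.1 of [16]: for Borel $g$, with probability one $g\circ\mathbb G_n^{-1}\to g$ in Lebesgue measure. By dominated convergence this settles the case of bounded $g$. In general, put $h=g\mathbb 1\{|g|>K\}$. Then

$$\int|h\circ\mathbb G_n^{-1}-h|^pJ\,d\lambda\le2^p\Big(L_n(J,|h|^p)+\int|h|^pJ\,d\lambda\Big).$$

By Theorem 2.1, the right side converges in the required sense to $2^{p+1}\int|h|^pJ\,d\lambda$. This tends to zero as $K\to\infty$. $\square$

## 7. Examples

We verify the table row by row, using Lemma 4.1 throughout. The orders of $\bar J_n$ and $\hat J_n$ stated below follow from (3.2) by direct integration. Write $u=|t-1/2|$.

1. For $J=t^a$ we have $\bar J_n\asymp\hat J_n\asymp(t+1/n)^a$. If $a\le0$, both are at most $CJ$. If $a>0$ and $M$ is large, the sets in (W) and (S) have measure of order $M^{-1/a}/n$. So (W) holds, while (S) and $(A_1)$ fail.

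2. For $J=u^a$ we have $\bar J_n\asymp(u+n^{-1/2})^a$. If $a>0$, then $\lambda\{\bar J_n>MJ\}\ge c_Mn^{-1/2}$, and (W) fails. If $a\le0$, then $\bar J_n\le CJ$. For $a<0$, however, $J_n$ takes values of both orders $n^{-a}$ and $n^{-a/2}$ on $Q_n(1/2)$, so (S1) fails.

3. For $J=\log^b(1/u)$ we have $\bar J_n\asymp\hat J_n\asymp\log^b(e/(u+1/n))$. If $b\ge0$, this is at most $CJ$. If $b<0$ and $M$ is large, then $\{\hat J_n>MJ\}\subset\{u<n^{-2}\}$, so (S) holds. In this case $(A_1)$ fails because $\operatorname{ess\,inf}J=0$.

4. Take the fourth score to be continuous and nondecreasing on $(0,1]$. Then $J(s)/J(t)\le(s/t)^C$ for $t<s$, and $\bar J_n\asymp\hat J_n\asymp J(\max(t,1/n))$. This gives (W), while $(A_1)$ fails as in the previous case. For fixed $M>1$,
$$\lambda\{t:J(\max(t,1/n))>MJ(t)\}=n^{-1}\exp\big(-(1+o(1))(\log\log n)^b\log M\big).$$
These numbers are summable for some $M$ exactly when $b\ge1$.

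5. For $J=1/(t\log^2(e/t))$ we have $\bar J_n/J\ge c\log n$ on $(1/(2n),1/n)$. Hence (W) fails, and so do the other two conditions.
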